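# A DIRECT PROOF OF THE UNMAXIMIZED INCLUSION FOR NONCONVEX STATE CONSTRAINED OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Pinho, Ferreira and Fontes showed that weak local minimizers of state constrained optimal control problems satisfy an Unmaximized Inclusion (UI), whether or not the velocity set is convex. Their data are Lipschitz in the state and the control, and their constraint sets are closed. We give a short proof of this theorem, with the same hypotheses and conclusions. All the constraints, including the differential equation, are penalized by one Hilbert norm. The multipliers come from the normalized residuals after a single application of Ekeland's principle. The proof uses no earlier necessary condition of optimal control, no relaxation, and no sum, chain or max rule for subdifferentials.

**Mathematics Subject Classification.** 49K15.

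*Keywords and phrases.* Optimal control, state constraints, Euler–Lagrange inclusion, proximal normals, penalization.

## INTRODUCTION

This paper gives a direct proof of the main theorem of de Pinho, Ferreira and Fontes [8, Th. 2.1]. That theorem concerns the problem

$$
(P)\quad\left\{\begin{array}{ll}
\text{Minimize } g(x(0),x(1))+\displaystyle\int_0^1L(t,x(t),u(t))\,dt\\
\text{subject to}\\
\quad \dot x(t)=f(t,x(t),u(t)) & \text{a.e. } t\in[0,1]\\
\quad h(t,x(t))\le 0 & \text{for all } t\in[0,1]\\
\quad u(t)\in U(t) & \text{a.e. } t\in[0,1]\\
\quad (x(0),x(1))\in C.
\end{array}\right.
$$

The state $x$ and the function $f$ take values in $\mathbb R^n$. The functions $g$, $L$ and $h$ are real valued, $U(t)\subset\mathbb R^m$, and $C\subset\mathbb R^n\times\mathbb R^n$.

Necessary conditions for (P) are expressed through the Hamiltonian

$$
H(t,x,p,u,\lambda)=p\cdot f(t,x,u)-\lambda L(t,x,u) \tag{0.1}
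$$

and a costate $q$ built from an arc $p$, a measure $\mu$ and a function $\gamma$:

$$
q(t)=p(t)+\int_{[0,t)}\gamma\,d\mu\quad(t<1),\qquad q(1)=p(1)+\int_{[0,1]}\gamma\,d\mu. \tag{0.2}
$$

The nonsmooth maximum principle [5, 16] maximizes $H$ over the control and keeps the control fixed in the adjoint inclusion. UI conditions instead take one subdifferential of $H$ jointly in $(x,p,u)$. De Pinho and Vinter [9] introduced them for problems without state constraints. In normal form they are sufficient for linear-convex problems.

State constraints were added in two stages. Problems with convex velocity sets were treated in [7], building on [9]. Convexity was removed in [8], where the result of [7] is applied to a relaxed minimax problem, and Ekeland's principle and a further limit of multipliers then recover the endpoint constraints. Biswas and de Pinho [3] follow the same plan and add the Weierstrass condition. One can also reach conditions of this kind through the extended Euler–Lagrange condition for differential inclusions [17], which moves the work into the proof of that theorem.

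The closest earlier work in spirit is Ioffe's direct proof of the state constrained maximum principle [11]. He reduces the problem to unconstrained ones with an exact $L^1$ penalty for the dynamics. This requires an estimate of the distance to the set of trajectories, followed by subdifferential calculus in Banach spaces.

Here we use a penalty that need not be exact. We treat the state and the control as independent variables and lower the optimal cost slightly, so that the constraints become inconsistent. We then measure their total violation by a Hilbert norm, in which the dynamics enter through the distance to the graph of $(f,L)$. This has three consequences.

- The violation is nonzero, so the norm is differentiable there. The approximate multipliers are the normalized residuals, and these are proximal normals by construction.
- One test function shows that the approximate costates converge strongly in $L^2$. This yields both the inclusion and the nontriviality of the multipliers.
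- The state constraint passes to the limit as an inequality. Its measure is constructed once, at the end, so no sequence of measures appears.

The individual devices are known. Multipliers appear as normalized residuals in McShane [13], and a quadratic penalty for the dynamics appears in Balakrishnan [2]. Applying Ekeland's principle to the square root of a sum of squares with a shifted cost is standard for smooth dynamics; see Li and Yong [12] and Bourdin [4], where the differential equation remains a constraint. Obtaining normals from nearest points of separated sets is the idea behind the extremal principle of Kruger and Mordukhovich [14], and is related to Clarke's decoupling [6]. Step 4 below adapts Clarke's arguments for the gradient formula and for pointwise maxima [5, Sects. 2.5 and 2.8]. The contribution of this paper is to combine these devices into a proof of the whole theorem from the general facts listed in Section 1.

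## 1. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, and $d_M$ for the distance to a set $M$.

A vector $v$ is a *proximal normal* to $M\subset\mathbb R^N$ at $a\in M$ if, for some $c>0$,

$$
v\cdot(b-a)\le\frac{|b-a|^2}{2c}\qquad\text{for all } b\in M. \tag{1.1}
$$

Expanding squares shows that (1.1) holds exactly when $a$ is a point of $M$ nearest to $a+cv$. The *limiting normal cone* $N_M(a)$ consists of the limits of proximal normals at points of $M$ tending to $a$. It depends only on the part of $M$ near $a$.

For $\psi$ Lipschitz near $a$, the *limiting subdifferential* is

$$
\partial\psi(a)=\{v:(v,-1)\in N_{\operatorname{epi}\psi}(a,\psi(a))\}.
$$

This set is nonempty, and its convex hull is the Clarke subdifferential [5, 16]. That is,

$$
v\in\operatorname{co}\partial\psi(a)\iff v\cdot d\le\limsup_{b\to a,\ s\downarrow0}\frac{\psi(b+sd)-\psi(b)}{s}\quad\text{for all } d. \tag{1.2}
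$$

In particular $\operatorname{co}\partial(c\psi)(a)=c\operatorname{co}\partial\psi(a)$ for every real $c$.

For the state constraint we use, as in [8],

$$
\partial_x^>h(t,x)=\operatorname{co}\big\{\lim_j\nabla_xh(t_j,x_j):\ (t_j,x_j)\to(t,x),\ \ 0<h(t_j,x_j)\to h(t,x)\big\}. \tag{1.3}
$$

An *admissible process* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ measurable, that satisfies the constraints of (P). An admissible process $(\bar x,\bar u)$ of finite cost is a *weak local minimizer* if, for some $\bar\delta>0$, no admissible process with $|x-\bar x|\le\bar\delta$ and $|u-\bar u|\le\bar\delta$ a.e. has smaller cost.

The hypotheses are those of [8]. They involve a number $\delta>0$.

**H1** The function $(f,L)$ is measurable in $t$. There is $K\in L^1$ such that, for a.e. $t$, $(f,L)(t,\cdot,\cdot)$ is $K(t)$-Lipschitz on $(\bar x(t)+\delta B)\times(\bar u(t)+\delta B)$.

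**H2** The graph of $U$ is a Borel set, and $U_\delta(t):=U(t)\cap(\bar u(t)+\delta B)$ is closed for a.e. $t$.

**H3** The set $C$ is closed, and $g$ is Lipschitz near $(\bar x(0),\bar x(1))$.

**H4** There is $K_h>0$ such that, for every $t$, $h(t,\cdot)$ is $K_h$-Lipschitz on $\bar x(t)+\delta B$, and $h(\cdot,x)$ is continuous at $t$ for each $x$ in this ball.

Besides the classical theorems of Rademacher, Mazur, Hahn–Banach and Riesz, we use the following three facts.

**Ekeland's principle** [10]. Let $\Phi\ge0$ be continuous on a Banach space, with $\Phi(0)\le\varepsilon^2$ for some $\varepsilon>0$. Then there is $z_*$ such that $\|z_*\|\le\varepsilon$, $\Phi(z_*)\le\varepsilon^2$ and $\Phi(z_*+z)\ge\Phi(z_*)-\varepsilon\|z\|$ for all $z$.

**Measurable nearest points** [15, Chap. 14]. Let $\Gamma:[0,1]\rightrightarrows\mathbb R^N$ have Lebesgue$\times$Borel measurable graph and nonempty closed values a.e., and let $v$ be measurable. Then a point of $\Gamma(t)$ nearest to $v(t)$ can be chosen measurably for a.e. $t$.

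**Disintegration** [1, Th. 2.28]. Let $\sigma$ be a finite nonnegative Borel measure on a compact set $S\subset[0,1]\times\mathbb R^n$, with first marginal $\mu$. Then $\sigma(dt,dv)=\sigma_t(dv)\mu(dt)$ for a measurable family of probability measures $\sigma_t$. For $\mu$-a.e. $t$, $\sigma_t$ is carried by $S(t):=\{v:(t,v)\in S\}$.

Mazur's theorem enters through a familiar consequence.

**Lemma 1.1.** *Let $v_i\to v$ weakly in $L^2(\nu;\mathbb R^N)$, where $\nu$ is a finite measure. Suppose that $\{v_i(t)\}$ is bounded for a.e. $t$. Then, for a.e. $t$, $v(t)$ lies in the convex hull of the cluster points of $\{v_i(t)\}$.*

*Proof.* By Mazur's theorem there are convex combinations $\tilde v_j$ of $\{v_i:i\ge j\}$ that converge to $v$ in $L^2$, and hence a.e. along a subsequence. For a.e. $t$, the convex hull $V$ of the cluster points is compact and $d_V(v_i(t))\to0$. Since $d_V$ is convex, $d_V(\tilde v_j(t))\to0$. Hence $v(t)\in V$. $\square$

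## 2. MAIN RESULT

The following statement is Theorem 2.1 of [8], with its conclusions written out.

**Theorem 2.1.** *Suppose that H1–H4 hold at a weak local minimizer $(\bar x,\bar u)$ of (P). Then there are an absolutely continuous $p:[0,1]\to\mathbb R^n$, integrable $\xi:[0,1]\to\mathbb R^m$ and $\gamma:[0,1]\to\mathbb R^n$, a nonnegative Radon measure $\mu$ on $[0,1]$ and a number $\lambda\ge0$ such that, with $H$ and $q$ given by (0.1) and (0.2),*

$$
\mu([0,1])+\|p\|_\infty+\lambda>0, \tag{2.1}
$$

$$
(-\dot p(t),\dot{\bar x}(t),\xi(t))\in\operatorname{co}\partial_{x,p,u}H(t,\bar x(t),q(t),\bar u(t),\lambda)\quad\text{a.e.}, \tag{2.2}
$$

$$
\xi(t)\in\operatorname{co}N_{U(t)}(\bar u(t))\quad\text{a.e.}, \tag{2.3}
$$

$$
(p(0),-q(1))\in N_C(\bar x(0),\bar x(1))+\lambda\,\partial g(\bar x(0),\bar x(1)), \tag{2.4}
$$

$$
\gamma(t)\in\partial_x^>h(t,\bar x(t))\quad\mu\text{-a.e.}, \tag{2.5}
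$$

$$
\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}. \tag{2.6}
$$

As in [8], no closure is taken in (2.3) and no convex hull is taken in (2.4).

## 3. PROOF OF THEOREM 2.1

We begin by normalizing the data. Take $x-\bar x(t)$ and $u-\bar u(t)$ as new variables, using a Borel representative of $\bar u$. Subtract from $f$, $L$ and $g$ their values along the minimizer. The hypotheses are preserved. The only effect on the conclusions is to shift both sides of (2.2) by $(0,-\dot{\bar x}(t),0)$. We may therefore assume that

$$
\bar x=0,\qquad \bar u=0,\qquad (f,L)(t,0,0)=0,\qquad g(0,0)=0.
$$

Decrease $\delta$ so that $\delta\le\bar\delta$, $g$ is Lipschitz on $\delta B\times\delta B$ with some constant $K_g>0$, and $h$ is jointly continuous on $[0,1]\times\delta B$. Then compose $f,L,g,h$ with the projection onto $\delta B$ in each vector argument. Nothing changes where $|x|,|u|\le\delta$, and the Lipschitz conditions and the continuity of $h$ now hold globally.

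To absorb the integrable Lipschitz constant, put

$$
k=1+K,\qquad \nu(dt)=k(t)\,dt,\qquad F=(f,L)/k,\qquad x'=\dot x/k.
$$

For a.e. $t$, the map $F(t,\cdot)$ is 1-Lipschitz on $\mathbb R^{n+m}$ and vanishes at $0$. Let $G(t)$ be its graph. The multifunction $G$ has closed values and measurable graph, since $F$ is a Carathéodory function.

From now on $L^2$ means $L^2(\nu)$. Let $X$ be the Hilbert space of absolutely continuous arcs $x$ with $x'\in L^2$, normed by $(|x(0)|^2+\|x'\|_2^2)^{1/2}$. The estimate

$$
|x(t)-x(s)|\le\nu([s,t])^{1/2}\|x'\|_2
$$

shows that bounded subsets of $X$ are uniformly bounded and equicontinuous. Hence *weakly convergent sequences in $X$ converge uniformly*.

For $x,y\in X$ set $Ex=(x(0),x(1))$ and

$$
\varphi(x)=\max\Big\{0,\max_{t\in[0,1]} h(t,x(t))\Big\},\qquad 
D\varphi(x;y)=\liminf_{s\downarrow0}\frac{\varphi(x+sy)-\varphi(x)}{s}.
$$

The function $\varphi$ is $K_h$-Lipschitz for the supremum norm, so $|D\varphi(x;y)|\le K_h\|y\|_\infty$.

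### Step 1. Penalization

Consider the Hilbert spaces

$$
Z=X\times L^2(\mathbb R^m)\times L^2(\mathbb R),\qquad 
Y=L^2(\mathbb R^{2n+m+1})\times L^2(\mathbb R^m)\times\mathbb R^{2n}\times\mathbb R^{2n+1},
$$

where the parentheses indicate the range. Define a bounded linear map $A:Z\to Y$ and a set $\Omega\subset Y$ by

$$
A(x,u,\ell)=\Big((x,u,x',\ell),\ u,\ Ex,\ \big(Ex,-\textstyle\int\ell\,d\nu\big)\Big),
$$

$$
\Omega=\{L^2\text{ selections of }G\}\times\{L^2\text{ selections of }U_\delta\}\times C\times\operatorname{epi}g.
$$

Every point of $Y$ has a nearest point in $\Omega$. It is obtained by projecting measurably onto $G(t)$ and $U_\delta(t)$ for a.e. $t$, and by projecting onto $C$ and $\operatorname{epi}g$. The selections so obtained are in $L^2$ because $G(t)$ and $U_\delta(t)$ contain $0$.

Let $e=(0,0,0,(0,1))\in Y$, choose $\varepsilon_i\downarrow0$, and for $z=(x,u,\ell)\in Z$ put

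$$
\Phi_i(z)=\Big(d_\Omega(Az-\varepsilon_i^2e)^2+\varphi(x)^2\Big)^{1/2}.
$$

This function is continuous and $\Phi_i(0)\le\varepsilon_i^2$. Ekeland's principle gives $z_i=(x_i,u_i,\ell_i)$ such that $\|z_i\|\le\varepsilon_i$, $c_i:=\Phi_i(z_i)\le\varepsilon_i^2$ and

$$
\Phi_i(z_i+z)\ge c_i-\varepsilon_i\|z\|\qquad\text{for all } z\in Z. \tag{3.1}
$$

After discarding finitely many indices, $\|x_i\|_\infty\le\delta$. It follows that $c_i>0$. Otherwise $(x_i,u_i)$ would be an admissible process with $|x_i|,|u_i|\le\delta$ and cost

$$
g(Ex_i)+\int\ell_i\,d\nu\le-\varepsilon_i^2,
$$

contrary to optimality.

Let $\omega_i\in\Omega$ be a point nearest to $Az_i-\varepsilon_i^2e$, chosen as above. Define the normalized residuals

$$
r_i=\frac{Az_i-\varepsilon_i^2e-\omega_i}{c_i}=:\big((\alpha_i,\beta_i,q_i,-\theta_i),\ \chi_i,\ \eta_i,\ (\zeta_i,-\lambda_i)\big),\qquad 
\rho_i=\frac{\varphi(x_i)}{c_i}.
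$$

Here $\alpha_i,\beta_i,q_i,-\theta_i$ correspond to the entries $x,u,x',\ell$. We have $\omega_i\to0$ in $Y$ and

$$
\|r_i\|^2+\rho_i^2=1. \tag{3.2}
$$

The four blocks of $r_i$ are proximal normals to $G(t)$, $U_\delta(t)$, $C$ and $\operatorname{epi}g$ at the corresponding blocks of $\omega_i$. Each satisfies (1.1) with $c=c_i$, the first two for a.e. $t$.

Fix $i$ and $z=(y,w,l)\in Z$. The norm of $Y\times\mathbb R$ is differentiable at $c_i(r_i,\rho_i)$, with gradient $(r_i,\rho_i)$. Bounding the distance to $\Omega$ by the distance to $\omega_i$, we get, as $s\downarrow0$,

$$
\begin{aligned}
\Phi_i(z_i+sz)&\le\big(\|c_ir_i+sAz\|^2+\varphi(x_i+sy)^2\big)^{1/2}\\
&=c_i+s\langle r_i,Az\rangle+\rho_i\big(\varphi(x_i+sy)-\varphi(x_i)\big)+o(s).
\end{aligned}
$$

Together with (3.1), this gives

$$
\langle r_i,Az\rangle+\rho_iD\varphi(x_i;y)\ge-\varepsilon_i\|z\|.
$$

We vary $w$, $l$ and $y$ one at a time. The first two yield

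$$
\|\beta_i+\chi_i\|_2\le\varepsilon_i,\qquad\|\theta_i-\lambda_i\|_2\le\varepsilon_i. \tag{3.3}
$$

The third yields, for all $y\in X$,

$$
\int(\alpha_i\cdot y+q_i\cdot y')\,d\nu+(\eta_i+\zeta_i)\cdot Ey+\rho_iD\varphi(x_i;y)\ge-\varepsilon_i\|y\|_X. \tag{3.4}
$$

### Step 2. Convergence

By (3.2) and (3.3) we may pass to a subsequence along which $\rho_i\to\rho\ge0$ and

$$
r_i\to\big((\alpha,-\chi,\hat q,-\lambda),\ \chi,\ \eta,\ (\zeta,-\lambda)\big)\quad\text{weakly in } Y,
$$

where $\lambda$ is a constant.

Test (3.4) with $y_i(t)=\int_0^t(\hat q-q_i)\,d\nu$. These arcs tend to $0$ weakly in $X$, hence uniformly. Every term of (3.4) other than the one containing $y_i'$ therefore tends to $0$. Thus $\int q_i\cdot(\hat q-q_i)\,d\nu\ge-o(1)$, and

$$
\|\hat q-q_i\|_2^2=\int\hat q\cdot(\hat q-q_i)\,d\nu-\int q_i\cdot(\hat q-q_i)\,d\nu\le o(1).
$$

Combining this with (3.3), we have

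$$
q_i\to\hat q,\qquad\theta_i\to\lambda,\qquad\beta_i+\chi_i\to0\qquad\text{strongly in } L^2. \tag{3.5}
$$

Along a further subsequence these limits also hold a.e., and the first two blocks of $\omega_i$ tend to $0$ a.e.

### Step 3. The inclusions

Fix $t$ outside a null set and omit it from the notation. Write the first block of $\omega_i$ as $(a_i,F(a_i))$, where $a_i=(\hat x_i,\hat u_i)\to0$. Apply (1.1) to the point $(a_i+sd,F(a_i+sd))$ of $G(t)$. Since $F$ is 1-Lipschitz,

$$
(\alpha_i,\beta_i)\cdot d\le(-q_i,\theta_i)\cdot\frac{F(a_i+sd)-F(a_i)}{s}+\frac{s|d|^2}{c_i}
\qquad(d\in\mathbb R^{n+m},\ s>0). \tag{3.6}
$$

Taking $d=(\alpha_i,\beta_i)$ and letting $s\downarrow0$ gives

$$
|(\alpha_i,\beta_i)|\le|(q_i,\theta_i)|\qquad\text{for every } i. \tag{3.7}
$$

By Step 2, the sequences $\alpha_i$, $\beta_i$ and $\chi_i$ are therefore bounded at this $t$.

Now let

$$
\Psi(x,p,u)=(-p,\lambda)\cdot F(x,u)=-H(t,x,p,u,\lambda)/k(t).
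$$

Given $(d_1,d_2,d_3)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$, take $d=(d_1,d_3)$ and $s=c_i^2$ in (3.6). Since $|F(a)|\le|a|$, the right side of (3.6) differs from

$$
\frac{\Psi(\hat x_i+sd_1,\ \hat q+sd_2,\ \hat u_i+sd_3)-\Psi(\hat x_i,\hat q,\hat u_i)}{s}
$$

by at most

$$
|(q_i-\hat q,\theta_i-\lambda)|\,|d|+|d_2|\,|a_i+sd|+c_i|d|^2,
$$

which tends to $0$. By (1.2), every cluster point of $(\alpha_i,0,\beta_i)$ belongs to $\operatorname{co}\partial\Psi(0,\hat q,0)$. By the definition of the limiting normal cone, every cluster point of $\chi_i$ belongs to $N_{U_\delta(t)}(0)=N_{U(t)}(0)$.

Apply Lemma 1.1 to both sequences, and multiply the results by $-k(t)$ and $k(t)$ respectively. We obtain

$$
(-k\alpha,0,k\chi)(t)\in\operatorname{co}\partial_{x,p,u}H(t,0,\hat q(t),0,\lambda),\qquad 
k(t)\chi(t)\in\operatorname{co}N_{U(t)}(0)\quad\text{a.e.} \tag{3.8}
$$

In the finite-dimensional blocks, the same definition gives $\eta\in N_C(0)$ and $(\zeta,-\lambda)\in N_{\operatorname{epi}g}(0,0)$. The epigraph is mapped into itself by adding any vector $s(d,K_g|d|)$ with $s>0$. Hence (1.1) gives $|\zeta_i|\le K_g\lambda_i$. In the limit, $\lambda\ge0$, and $\zeta=0$ if $\lambda=0$. Therefore

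$$
\eta\in N_C(0),\qquad\zeta\in\lambda\,\partial g(0). \tag{3.9}
$$

### Step 4. The measure

For $y\in X$ put

$$
\Lambda(y)=\int(\alpha\cdot y+\hat q\cdot y')\,d\nu+(\eta+\zeta)\cdot Ey.
$$

We construct a nonnegative measure $\mu$ of mass $\rho$ and a bounded Borel function $\gamma$ that satisfy (2.5), (2.6) and

$$
\Lambda(y)+\int_{[0,1]}\gamma\cdot y\,d\mu=0\qquad\text{for all } y\in X. \tag{3.10}
$$

If $\rho=0$, the limit of (3.4) shows that the linear functional $\Lambda$ is nonnegative, hence zero. We then take $\mu=0$ and $\gamma=0$.

Suppose that $\rho>0$, so that $\varphi(x_i)>0$ for large $i$. Let

$$
S=\big\{\lim_j\,(t_j,\nabla_xh(t_j,b_j)):\ b_j\to0,\ h(t_j,b_j)>0\big\}\subset[0,1]\times K_hB.
$$

A diagonal argument shows that $S$ is closed, hence compact. Since $h$ is continuous and $h(t,0)\le0$, every $(t,v)\in S$ satisfies $h(t,0)=0$. Moreover $\operatorname{co}S(t)=\partial_x^>h(t,0)$ by (1.3).

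Fix $y\in X$. For large $i$, choose $s_i\in(0,\varepsilon_i)$ so small that

$$
2s_iK_h\|y\|_\infty<\varphi(x_i),\qquad
\varphi(x_i+s_iy)-\varphi(x_i)>s_i\big(D\varphi(x_i;y)-\varepsilon_i\big).
$$

Let $t_i$ maximize $h(t,x_i(t)+s_iy(t))$. By the first inequality, the maximum equals $\varphi(x_i+s_iy)$ and exceeds $s_iK_h\|y\|_\infty$. So $h(t_i,\cdot)$ is positive on the segment

$$
s\mapsto x_i(t_i)+sy(t_i),\qquad 0\le s\le s_i.
$$

By the second inequality, its increment along this segment exceeds $s_i(D\varphi(x_i;y)-\varepsilon_i)$.

Both properties survive small translations of the segment. By the theorems of Rademacher and Fubini, we can choose such a translation, of length less than $\varepsilon_i$, so that $h(t_i,\cdot)$ is differentiable on the translated segment for a.e. $s$. Integrating in $s$, we find a point $b_i$ on it with

$$
h(t_i,b_i)>0,\qquad\nabla_xh(t_i,b_i)\cdot y(t_i)>D\varphi(x_i;y)-\varepsilon_i.
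$$

Since $b_i\to0$, a subsequence of $(t_i,\nabla_xh(t_i,b_i))$ converges to a point of $S$. In particular $S\neq\emptyset$. Passing to the limit in (3.4) along this subsequence gives

$$
-\Lambda(y)\le\rho\max_S Ty,\qquad\text{where }(Ty)(t,v):=v\cdot y(t). \tag{3.11}
$$

This holds for every $y\in X$.

Applying (3.11) to $\pm y$ shows that $Ty=0$ implies $\Lambda(y)=0$. Thus $Ty\mapsto-\Lambda(y)$ is a well-defined linear functional on a subspace of the continuous functions on $S$. By the Hahn–Banach theorem it extends to all continuous functions on $S$ and remains dominated by the sublinear functional $\rho\max_S$. The extension is nonpositive on nonpositive functions and takes the value $\rho$ at the constant $1$. By the Riesz theorem it is a nonnegative measure $\sigma$ on $S$ of mass $\rho$.

Disintegrate $\sigma(dt,dv)=\sigma_t(dv)\mu(dt)$ and put $\gamma(t)=\int v\,\sigma_t(dv)$, choosing a bounded Borel version. Then (3.10) holds. Since $S(t)$ is compact, the barycenter $\gamma(t)$ lies in $\operatorname{co}S(t)$ for $\mu$-a.e. $t$, which is (2.5). The support of $\mu$ lies in the projection of $S$ on $[0,1]$, which gives (2.6).

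### Step 5. The adjoint arc and nontriviality

Write $\eta+\zeta=(\pi_0,\pi_1)$ and set

$$
p(t)=\pi_0+\int_0^t\alpha\,d\nu,\qquad\xi=k\chi.
$$

Since $L^2(\nu)\subset L^1(\nu)$, both $\dot p=k\alpha$ and $\xi$ are Lebesgue integrable. Define $q$ by (0.2).

Substitute $y(s)=y(1)-\int_s^1y'\,d\nu$ in (3.10). Fubini's theorem gives

$$
(q(1)+\pi_1)\cdot y(1)+\int(\hat q-q)\cdot y'\,d\nu=0.
$$

Here $y(1)\in\mathbb R^n$ and $y'\in L^2$ can be chosen independently. Hence $\hat q=q$ a.e. and $(p(0),-q(1))=\eta+\zeta$. Now (3.8) is (2.2)–(2.3), and (3.9) gives (2.4).

Finally, suppose that (2.1) fails. Then $\rho=0$, $\lambda=0$ and $p=q=0$. By (3.9), $\zeta=0$, and so $\eta=(p(0),-q(1))-\zeta=0$. By (3.5), $(q_i,\theta_i)\to0$ strongly in $L^2$. The same then holds for $(\alpha_i,\beta_i)$ by (3.7), and for $\chi_i$ by (3.5). Thus $\|r_i\|^2+\rho_i^2\to0$, contradicting (3.2). The theorem is proved. $\square$
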